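# The Cost of Fitting Noise with Linear Predictors: A Universal Trade-off for General Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

Ghosh and Belkin proved that a linear regressor which fits its training data below the noise level can be nearly optimal only if it has many more parameters than samples. They left the extension to classification open. We prove such a trade-off for a broad class of losses, including cross-entropy, absolute loss and bounded non-convex losses, with no moment or rank condition on the features. With $n$ samples, $p$ parameters and training loss $\Delta$ below the Bayes loss, the excess test loss is at least of order $\Delta^2n/(n+p)$. This order is optimal for scalar predictors when $p\ge2n$. No such bound holds for the zero-one loss.

For the square loss we also sharpen the original bound. In the proportional regime we determine the best distribution independent bound up to $O(n^{-3/2})$. It is the Marchenko–Pastur curve with an explicit shift of the sample size.

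## 1 Introduction

Modern predictors are often trained until their training loss is well below the noise level. This can be compatible with nearly optimal test loss [1, 14], and the known linear examples have far more parameters than training points. Ghosh and Belkin [8] showed that for the square loss such overparametrization is unavoidable. We show that the phenomenon depends very little on the loss.

Let $\mathcal D_n=\{(x_i,y_i)\}_{i=1}^n$ be an i.i.d. sample from $P$, with $x_i\in\mathbb R^d$. For a measurable loss $\ell\ge0$, the training and test losses are
$$\widehat R_n(f)=\frac1n\sum_{i=1}^n\ell(f(x_i),y_i),\qquad R(f)=\mathbb E\,\ell(f(x),y).$$
Let $f_\star$ be a Bayes predictor and $\mathcal E(f)=R(f)-R(f_\star)$ the excess loss. A linear predictor with $p$ parameters and $K$ outputs has the form $f(x)=\Phi(x)\beta$, where $\Phi:\mathbb R^d\to\mathbb R^{K\times p}$ is a fixed feature map. An algorithm returns such a predictor $\hat f$. It may be randomized and may know $P$.

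The main theorem of [8] concerns the square loss with $\operatorname{Var}(y\mid x)\ge\sigma^2$ and a full-rank feature matrix. It states that if $\widehat R_n(\hat f)\le\tau\sigma^2$ almost surely, with $\tau<1$, then
$$\mathbb E\,\mathcal E(\hat f)\ge\sigma^2\frac np(1-\sqrt\tau)^2.\tag{1}$$
The proof uses the fact that the excess square loss is a squared $L^2$ distance. The logistic loss grows only linearly in the prediction error, and a bounded loss eventually stops growing. With these losses, a predictor might hope to fit noise cheaply by taking huge values on a rare set.

Our main result rules this out. Under two mild conditions on the loss and the noise, quantified by constants $a$ and $L$,
$$\mathbb E\widehat R_n(\hat f)\le R(f_\star)-\Delta\quad\Longrightarrow\quad\mathbb E\,\mathcal E(\hat f)\ge\frac{a\Delta^2}{49L^2}\cdot\frac n{n+p+1}.\tag{2}$$

For the square loss we can be much more precise. Define
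$$\Psi(\gamma,\tau)=\frac{(1-\tau)^2}{\big(\sqrt\tau+\sqrt{1-\gamma+\gamma\tau}\big)^2},$$
with $\Psi=\infty$ if $1-\gamma+\gamma\tau<0$ or the denominator vanishes. This function increases with $\gamma$, and the right side of (1) is $\sigma^2\frac np\Psi(0,\tau)$. For $n$ proportional to $p$ and $0<\tau<1$, we show that the best universal bound is
$$\sigma^2\frac np\Big[\Psi\Big(\frac{n+\kappa}p,\tau\Big)+O(n^{-3/2})\Big],\tag{3}$$
where $\kappa$ is an explicit function of $n/p$ and $\tau$.

**Comparison with square-loss bounds.** For interpolators, Muthukumar et al. [14] obtain the order $n/p$ under assumptions on the features. Holzmüller [10] proves the distribution independent bound $\sigma^2n/(p-n+1)$, complementing a bound of Mourtada [13] for $n\ge p$. Their leave-one-out method gives the leading term of (3), and finding $\kappa$ requires a further argument. The works [4, 17] study training-loss constraints under random matrix assumptions.

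**Comparison with results for other losses.** Zhou et al. [18] relate training and test losses for general losses when the features are Gaussian. Distribution-free bounds for clipped linear classes based on VC dimension [9] have an additive term of order at least $p/n$, so they say nothing when $p\ge n$. We know of no earlier distribution independent bound of the form (2) for logistic regression.

**Classification.** The zero-one loss is known to be more forgiving than the square loss [15]. In Section 2.2 we observe that $2n+1$ parameters can give both zero training error and zero excess classification error. By (2), the class probabilities of such a model cannot be nearly optimal if its training cross-entropy is well below the Bayes loss.

**Convergence rates.** Suppose the expected training loss stays a fixed amount below the Bayes loss. Then an excess loss of $O(n^{-\alpha})$ requires $p=\Omega(n^{1+\alpha})$. This conclusion of [8] now holds for every loss covered by (2).

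## 2 Universal Lower Bound for General Losses

For $t\in\mathbb R^K$ write $\operatorname{cl}(t)=\min(\|t\|,1)$ for the clipped norm. The symbol $\mathbb E_x$ denotes expectation over a fresh input $x\sim P_X$. We assume that $R(f_\star)<\infty$ and that $\Phi$ is measurable.

**Theorem 1 (General Losses).** *Let $n,p,K\ge1$ and $\Delta>0$. Assume that almost surely, for all $t\in\mathbb R^K$:*

1. $\mathbb E[\ell(f_\star(x)+t,y)-\ell(f_\star(x),y)\mid x]\ge a\operatorname{cl}(t)^2$, *where $a>0$.*
2. $\ell(f_\star(x),y)-\ell(f_\star(x)+t,y)\le\Lambda(x,y)\operatorname{cl}(t)$, *where $\Lambda\ge0$. Moreover, $\mathbb P(\Lambda>s\mid x)\le\omega(s)$ for a nonincreasing $\omega:(0,\infty)\to[0,1]$ with $L:=\int_0^\infty\sqrt{\omega(s)}\,ds\in(0,\infty)$.*

*Then:*

*(i) Every algorithm with $\mathbb E\widehat R_n(\hat f)\le R(f_\star)-\Delta$ satisfies*
$$\mathbb E\,\mathcal E(\hat f)\ge\frac{a\Delta^2}{49L^2}\cdot\frac n{n+p+1}.$$

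*(ii) If $\Lambda\equiv L$, then with probability at least $1-e^{-n\Delta/(12L)}$, every linear predictor with $\widehat R_n(f)\le\widehat R_n(f_\star)-\Delta$ satisfies*
$$\mathcal E(f)\ge\frac{a\Delta^2}{144L^2}\cdot\frac n{n+p+1}.$$

Assumption 1 says that moving away from the Bayes prediction has a cost. Assumption 2 limits what such a move can gain on one label. A constant $\Lambda$ gives $L=\Lambda$.

**Remark (Examples).** The entries below are verified in Appendix A. In the first three rows $y\in\{0,1\}$, $\eta(x)=\mathbb P(y=1\mid x)$, and we impose the noise condition $\operatorname{Var}(y\mid x)\ge\sigma^2$ of [8]. In the last two rows $\xi=y-f_\star(x)$.

| Loss | Further condition | $a$ | $\Lambda$ |
|---|---|---|---|
| logistic | none | $\sigma^2/e$ | $\log(1/\sigma^2)$ |
| square loss after a sigmoid | none | $\sigma^4/3$ | $1$ |
| hinge | $\lvert2\eta-1\rvert\ge b$ | $\min(\sigma^2,b)$ | $2$ |
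| softmax cross-entropy | all class probabilities $\ge b$ | $b/9$ | $\max(\sqrt2,\log(1/b))$ |
| absolute | conditional density of $\xi$ at least $b$ on $[-1,1]$ | $b$ | $\max(1,\lvert\xi\rvert)$ |
| square | none | $1$ | $\max(2\lvert\xi\rvert,\xi^2)$ |

In the last two rows, $L$ is finite whenever $\Lambda$ has a uniformly bounded conditional moment of some order greater than two.

### 2.1 Proof of Theorem 1

The theorem follows from an inequality about arbitrary finite-dimensional function spaces. Put $c=1+\pi/2$ and $r(g)=\mathbb E_x\operatorname{cl}(g(x))^2$.

**Proposition 2 (Clipped Sampling Inequality).** *Let $\mathcal G$ be a linear space of measurable maps $\mathbb R^d\to\mathbb R^K$ of dimension at most $q$. For every $N>0$,*
$$\mathbb E\exp\sup_{g\in\mathcal G}\Big[(\log2)\sum_{i=1}^n\operatorname{cl}(g(x_i))-(1+c)n\sqrt{r(g)}-Nr(g)-\frac{cnq}N\Big]\le1.$$

The difficulty is that $r(g)$ controls no norm of $g$. We draw an auxiliary Poisson sample and condition on its missing the set $\{\|g\|>1\}$. On this event, $r(g)$ controls the expected squared Euclidean norm of $g$ on the auxiliary sample. The event has probability at least $e^{-Nr(g)}$, which an exponential moment bound can absorb. This conditioning is inspired by the method of Clarkson and Shor [5]. Our use of leverage scores follows [7, 13].

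We need two lemmas, both proved in Appendix A. The first is a variant of the exponential bounds for nonnegative empirical processes in [3, 16]. The second is Maurer's contraction inequality [12].

**Lemma 3 (Exponential Moment of a Maximum).** *Let $V_1,\dots,V_n$ be independent bounded random vectors in $[0,\infty)^k$, and let $b\in\mathbb R^k$. Then*
$$\log\mathbb E\exp\max_j\Big(b_j+\sum_iV_{ij}\Big)\le\mathbb E\max_j\Big(b_j+\sum_i(e^{V_{ij}}-1)\Big).$$

**Lemma 4 (Contraction).** *Let $b,\psi_i$ be real functions and $v_i$ be $\mathbb R^K$-valued functions on a finite set, with $|\psi_i(g)-\psi_i(g')|\le\|v_i(g)-v_i(g')\|$. For independent uniform signs $\epsilon_i$ and independent standard Gaussian vectors $z_i$,*
$$\mathbb E\max_g\Big[b(g)+\sum_i\epsilon_i\psi_i(g)\Big]\le\mathbb E\max_g\Big[b(g)+\sqrt{\pi/2}\sum_i\langle z_i,v_i(g)\rangle\Big].$$

*Proof of Proposition 2.* The expression in brackets is continuous in $g$. By monotone convergence along a countable dense set, it suffices to treat the maximum over a finite subset of $\mathcal G$. All maxima below are over this subset.

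**Step 1: leverage.** Fix a finite, possibly empty, collection of inputs $T=(x_1',\dots,x_k')$, and write $g_T=(g(x_j'))_{j\le k}$. For an input $x$, consider the orthogonal projection of $\mathbb R^{K(k+1)}$ onto $\{(g(x),g_T):g\in\mathcal G\}$. Write its first block row as $(B,C)$, where $B=B_T(x)$ is $K\times K$. Then
$$0\preceq B\preceq I,\qquad(I-B)g(x)=Cg_T,\qquad\|C\|_F^2=\operatorname{tr}(B-B^2).$$
Set $h_T(x)=\min(\operatorname{tr}B,1)$ and $U_T(x)=C\,\mathbf 1\{\operatorname{tr}B<1\}$. We claim that
$$\operatorname{cl}(U_T(x)g_T)\le\operatorname{cl}(g(x))\le\operatorname{cl}(U_T(x)g_T)+h_T(x),\qquad\|U_T(x)\|_F^2\le h_T(x).\tag{4}$$
This is immediate if $\operatorname{tr}B\ge1$. Otherwise it follows from
$$(1-h_T(x))\|g(x)\|\le\|(I-B)g(x)\|\le\|g(x)\|.$$

If $T$ is a Poisson process with finite intensity measure $\nu$, the Mecke formula [11, Theorem 4.1] gives
$$\mathbb E\int\operatorname{tr}B_T(x)\,\nu(dx)=\mathbb E\sum_{x'\in T}\operatorname{tr}B_{T\setminus x'}(x')\le q.\tag{5}$$
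Here points are counted with multiplicity. The inequality holds because the sum is the trace of a projection of rank at most $q$.

**Step 2: a fixed auxiliary sample.** Let $\bar h_T=\mathbb E_xh_T(x)$ and
$$Y_T(g)=(\log2)\sum_i\operatorname{cl}(g(x_i))-n\mathbb E_x\operatorname{cl}(g(x))-\|g_T\|^2-cn\bar h_T.$$
We show that for every fixed $T$,
$$\mathbb E\exp\max_gY_T(g)\le1.\tag{6}$$
Write $U_i=U_T(x_i)$. Apply Lemma 3, the inequality $2^u-1\le u$ on $[0,1]$, and then (4). This gives
$$\log\mathbb Ee^{\max_gY_T(g)}\le(1-c)n\bar h_T+\mathbb E\max_g\Big[\sum_i\big(\operatorname{cl}(U_ig_T)-\mathbb E\operatorname{cl}(U_ig_T)\big)-\|g_T\|^2\Big].$$
Symmetrize, assigning half of the penalty $\|g_T\|^2$ to each copy of the sample, and apply Lemma 4. The last expectation is then at most
$$\begin{aligned}\mathbb E\max_g\Big[2\sum_i\epsilon_i\operatorname{cl}(U_ig_T)-\|g_T\|^2\Big]
&\le\mathbb E\max_g\Big[2\sqrt{\pi/2}\,\Big\langle\sum_iU_i^\top z_i,\,g_T\Big\rangle-\|g_T\|^2\Big]\\
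&\le\frac\pi2\,\mathbb E\Big\|\sum_iU_i^\top z_i\Big\|^2\le\frac\pi2\,n\bar h_T.\end{aligned}$$
Since $c=1+\pi/2$, this proves (6).

**Step 3: conditioning.** Let $T$ be a Poisson process with intensity $NP_X$, independent of the data. Fix $g$ and put $\rho=P_X(\|g\|>1)$. Let $\Omega$ be the event that $T$ has no point in $\{\|g\|>1\}$, so that $\mathbb P(\Omega)=e^{-N\rho}$.

Given $\Omega$, the process $T$ is Poisson with intensity $NP_X$ restricted to $\{\|g\|\le1\}$. Using (5) on this set and $h_T\le1$ off it, we obtain
$$\mathbb E[\bar h_T\mid\Omega]\le\rho+q/N,\qquad\mathbb E[\|g_T\|^2\mid\Omega]=N(r(g)-\rho).$$
Both $\rho$ and $\mathbb E_x\operatorname{cl}(g(x))$ are at most $\sqrt{r(g)}$. With the data held fixed, Jensen's inequality gives
$$\begin{aligned}\log\mathbb E_T\,e^{\max_{g'}Y_T(g')}&\ge-N\rho+\mathbb E_T[Y_T(g)\mid\Omega]\\
&\ge(\log2)\sum_i\operatorname{cl}(g(x_i))-(1+c)n\sqrt{r(g)}-Nr(g)-\frac{cnq}N.\end{aligned}$$
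The left side does not depend on $g$. Maximize over $g$, exponentiate, average over the data, and apply (6). ∎

*Proof of Theorem 1.* Let $\mathcal G$ be the span of $f_\star$ and the linear predictors, and let $q=p+1$. Assumption 1 gives $\mathcal E(f)\ge a\,r(f-f_\star)$.

(i) Put $\hat g=\hat f-f_\star$, $\bar r=\mathbb E\,r(\hat g)$ and $\Lambda_i=\Lambda(x_i,y_i)$. Fix $s>0$. Since $\mathbb P(\Lambda_i>s\mid x_i)\le\omega(s)$, extra randomization provides i.i.d. Bernoulli$(\omega(s))$ variables $I_i\ge\mathbf 1\{\Lambda_i>s\}$ that are independent of $(x_1,\dots,x_n)$.

Given these variables, the $n'=\sum_iI_i$ selected inputs are i.i.d. from $P_X$. Proposition 2 is uniform in $g$, so it applies to $\hat g$. By Jensen's inequality,
$$(\log2)\,\mathbb E\sum_iI_i\operatorname{cl}(\hat g(x_i))\le(1+c)\,\mathbb E\big[n'\sqrt{r(\hat g)}\big]+N\bar r+\frac{c\,\omega(s)nq}N.$$
Since $\mathbb En'^2\le n^2\omega(s)$, the expectation on the right is at most $n\sqrt{\omega(s)\bar r}$. After optimizing over $N$, the right side is at most
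$$\sqrt{\omega(s)n\bar r}\,\big((1+c)\sqrt n+2\sqrt{cq}\big)\le7(\log2)\sqrt{\omega(s)\,n(n+q)\bar r}.$$
Here we used Cauchy–Schwarz and $(1+c)^2+4c<23.1<49\log^22$. Assumption 2 now yields
$$n\Delta\le\mathbb E\sum_i\Lambda_i\operatorname{cl}(\hat g(x_i))=\int_0^\infty\mathbb E\sum_i\mathbf 1\{\Lambda_i>s\}\operatorname{cl}(\hat g(x_i))\,ds\le7L\sqrt{n(n+q)\bar r}.$$
Rearranging proves (i).

(ii) Put $\delta=\Delta/L$ and $N=9q/\delta$. By Markov's inequality, the supremum in Proposition 2 is at most $n\delta/12$ with probability at least $1-e^{-n\delta/12}$. For $f$ as in the statement, $g=f-f_\star$ satisfies $\sum_i\operatorname{cl}(g(x_i))\ge n\delta$. On this event,
$$0.32\,\delta<\Big(\log2-\frac c9-\frac1{12}\Big)\delta\le(1+c)\sqrt{r(g)}+\frac{9q\,r(g)}{n\delta}.$$
Let $\theta=n/(n+q)$. If $r(g)\le\delta^2\theta/144$, the right side is at most $\delta\big(0.3\sqrt\theta+(1-\theta)/16\big)\le0.3\,\delta$, a contradiction. ∎

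### 2.2 Tightness

A histogram model matches the dependence of Theorem 1 on $\Delta$, $n$ and $p$ when $p\ge2n$.

**Proposition 5 (Matching Upper Bound).** *Let $K=1$, let $x$ be uniform on $[0,1]$ and independent of $y$, and let $t_\star$ minimize $\mathbb E\ell(t,y)$, with finite minimum. Let $y'$ be an independent copy of $y$. Suppose that a map $y\mapsto t(y)$ satisfies*
$$\Gamma:=\mathbb E[\ell(t_\star,y)-\ell(t(y),y)]>0,\qquad D:=\mathbb E[\ell(t(y),y')-\ell(t_\star,y')]<\infty.$$
*For $p>n$ and $0<\Delta\le(1-n/p)\Gamma$, there are a model with $p$ parameters and an algorithm such that*
$$\mathbb E\widehat R_n(\hat f)=R(f_\star)-\Delta,\qquad\mathbb E\,\mathcal E(\hat f)\le\frac{D\Delta^2}{\Gamma^2}\cdot\frac n{p-n}.$$

*Proof.* Divide $[0,\mu)$ into $p-1$ equal cells. Use their indicators and the indicator of $[\mu,1]$ as features. On each of the $p-1$ cells that contains exactly one training input $x_i$, predict $t(y_i)$. Everywhere else predict $t_\star$.

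A given training input is alone in one of these cells with probability $\mu v$, where
$$v=\Big(1-\frac\mu{p-1}\Big)^{n-1}\ge\frac{p-n}{p-1}.$$
The expected training loss is $R(f_\star)-\mu v\Gamma$. By continuity, some $\mu\in(0,1]$ gives $\mu v\Gamma=\Delta$. The expected excess loss is then
$$n\mu v\cdot\frac{\mu D}{p-1}=\frac{nD\Delta^2}{\Gamma^2(p-1)v}\le\frac{nD\Delta^2}{\Gamma^2(p-n)}.\qquad∎$$

**Remark (Zero-one loss).** Assumption 1 cannot be dropped, as the familiar spike construction shows. Let $x$ be uniform on $[0,1]$, let $\mathbb P(y=1\mid x)=3/4$, and classify by $\mathbf 1\{f>0\}$. Assumption 2 holds with $f_\star\equiv1$ and $\Lambda=1$. The polynomial $\prod_{i:y_i=0}(x-x_i)^2$ lies in a fixed space of dimension $2n+1$. Almost surely it has zero training error and zero excess error.

## 3 The Optimal Bound for the Square Loss

We now take $K=1$ and the square loss, and write $\phi(x)\in\mathbb R^p$ for the features. Fix $\sigma^2>0$. Call a problem *admissible* if $\mathbb Ey^2<\infty$, $\mathbb E\|\phi(x)\|^2<\infty$ and $\operatorname{Var}(y\mid x)\ge\sigma^2$ almost surely.

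Let $\mathcal E_{\rm opt}(\tau;n,p)$ be the infimum of $\mathbb E\,\mathcal E(\hat f)$ over all admissible problems and all algorithms with $\mathbb E\widehat R_n(\hat f)\le\tau\sigma^2$. This is the best possible universal bound. Unlike in (1), there is no rank condition, and the training loss is constrained only on average.

**Theorem 6 (Square Loss).**

*(i) For all $n,p\ge1$ and $\tau\in[0,1)$,*
$$\mathcal E_{\rm opt}(\tau;n,p)\ge\sigma^2\frac np\,\Psi\Big(\frac{n-1}p,\tau\Big).$$

*(ii) Let $(n/p,\tau)$ range over a compact subset of $\{(\gamma,\tau):\gamma>0,\ 0<\tau<1,\ 1-\gamma+\gamma\tau>0\}$. Put*
$$s=\sqrt{1-\tfrac np(1-\tau)},\qquad t=\frac{s(s+\sqrt\tau)}{1+s\sqrt\tau},\qquad\kappa=\frac{s^2}t-2t.$$
*Then, uniformly as $n\to\infty$,*
$$\mathcal E_{\rm opt}(\tau;n,p)=\sigma^2\frac np\Big[\Psi\Big(\frac{n+\kappa}p,\tau\Big)+O(n^{-3/2})\Big].$$
*Features uniform on a sphere attain this value up to the error term.*

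Part (i) implies (1). It comes from adding a ridge term to the argument of [10, 13], and it is the starting point for part (ii).

**Remark (The peak).** At $p=n$, the Marchenko–Pastur value computed in [8] is $\sigma^2\Psi(1,\tau)=\sigma^2(1-\tau)^2/(4\tau)$. Here $\kappa=\frac{1+\tau}2-\frac{4\tau}{1+\tau}$. For fixed $0<\tau<3-2\sqrt2$ and large $n$, no feature map reaches that value. For fixed $3-2\sqrt2<\tau<1$ and large $n$, spherical features beat it.

### 3.1 Reduction to a resolvent

Let $\Sigma=\mathbb E\phi\phi^\top$ and $w_i=p^{-1/2}(\Sigma^+)^{1/2}\phi(x_i)$, so that $\mathbb Ew_iw_i^\top\preceq I/p$. Let $W$ have rows $w_i^\top$. For $\lambda>0$ put
$$H=(WW^\top+\lambda I)^{-1},\qquad u_n(\lambda)=\mathbb EH_{11}.$$
In the *spherical case*, $w_i$ is uniform on the unit sphere. The next lemma is the duality argument of [8] with a deterministic multiplier.

**Lemma 7 (Duality).** *If $\mathbb E\widehat R_n(\hat f)\le\tau\sigma^2$, then for every $\lambda>0$,*
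$$\mathbb E\,\mathcal E(\hat f)\ge\sigma^2\frac np\Big(u_n(\lambda)-\frac\tau\lambda\Big).$$
*If $y=\pm\sigma$ is symmetric and independent of $x$, and $-\lambda^2u_n'(\lambda)=\tau$, then some such algorithm attains equality.*

*Proof.* Let $\beta_\star$ minimize the test loss among linear predictors. Put $b=\sqrt p\,\Sigma^{1/2}(\beta-\beta_\star)$ and $\xi_i=y_i-\beta_\star^\top\phi(x_i)$. Then $\mathcal E\ge\|b\|^2/p$ and $n\widehat R_n=\|Wb-\xi\|^2$. Moreover,
$$\|b\|^2+\lambda^{-1}\|Wb-\xi\|^2\ge\xi^\top H\xi,$$
with equality at $b=W^\top H\xi$. Take expectations and use $\mathbb E[\xi\xi^\top\mid x_1,\dots,x_n]\succeq\sigma^2I$.

For the stated labels, this choice of $b$ has residual $-\lambda H\xi$. Its expected training loss is $-\sigma^2\lambda^2u_n'(\lambda)=\tau\sigma^2$, and every inequality is an equality. ∎

Let $m(\lambda,\gamma)$ be the positive root of $1/m=\lambda+1-\gamma+\gamma\lambda m$. This is the Marchenko–Pastur Stieltjes transform at $-\lambda$. Write $m'=\partial_\lambda m$ and $\dot m=\partial_\gamma m$, and define
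$$t=1-\gamma+\gamma\lambda m,\qquad t_2=\frac t{1+\gamma\lambda m^2}.$$
For $\gamma>0$ we have $0<t<1$. Appendix B verifies the identities
$$\begin{gathered}1-\lambda m=tm,\qquad1-t=\gamma tm,\qquad(1-t)\,tm\,t_2=t_2-t^2,\\
\dot m=m^3t_2,\qquad\gamma\lambda\dot m=m(t-t_2),\qquad-m'=m^2+\gamma m\dot m,\qquad t_2=1-\gamma-\gamma\lambda^2m',\end{gathered}\tag{7}$$
as well as
$$\sup_{\lambda>0}\big[m(\lambda,\gamma)-\tau/\lambda\big]=\Psi(\gamma,\tau).\tag{8}$$
At the maximizer, $t_2=s^2$ and $t$ has the value given in Theorem 6, with $\gamma$ in place of $n/p$.

The next two lemmas are proved in Appendix C.

**Lemma 8 (First Order).** *For every feature distribution, $u_n(\lambda)$ is nondecreasing in $n$, and $u_n(\lambda)\ge m(\lambda,\frac{n-1}p)$. In the spherical case, $u_n(\lambda)\le m(\lambda,\frac{n+1}p)$.*

Lemmas 7 and 8, together with (8), prove Theorem 6(i).

From now on, set $\gamma=(n-1)/p$, $\varepsilon=n^{-1/2}$ and $\delta=u_n(\lambda)-m(\lambda,\gamma)$. Error terms are uniform over feature distributions and over $(\lambda,\gamma)$ in compact subsets of $(0,\infty)^2$. For a sample of $k$ vectors, with $H$ formed from that sample, put
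$$M_k=\lambda\Big(\lambda I+\sum_iw_iw_i^\top\Big)^{-1},\qquad V=\sum_{j\ne1}H_{1j}^2.$$

**Lemma 9 (Stability).** *Suppose that $\delta\le C_0/n$ for a fixed $C_0$. Then $\delta=O(1/n)$, and for samples of size $k\in\{n-2,n-1,n\}$,*
$$\mathbb E(H_{11}-m)^2=O(\varepsilon^2),\qquad u_k'=m'+O(\varepsilon),\qquad\mathbb EV=\gamma m\dot m+O(\varepsilon),\tag{9}$$
$$\mathbb E\big|\tfrac1p\operatorname{tr}M_k-t\big|=O(\varepsilon),\qquad\tfrac1p\mathbb E\operatorname{tr}M_k^2=t_2+O(\varepsilon).\tag{10}$$
*Furthermore,*
$$\begin{aligned}\tfrac1p\mathbb E\operatorname{tr}M_{n-1}&=t+\gamma\lambda\delta+m(t_2-t)/p+O(\varepsilon^3),\\
\tfrac1p\mathbb E\operatorname{tr}M_{n-2}&=t+\gamma\lambda\delta+m(2t_2-t)/p+O(\varepsilon^3).\end{aligned}\tag{11}$$

### 3.2 The second-order term

To go beyond Lemma 8 we leave out two samples. Their interaction is a positive definite kernel once the other samples are fixed, a structure studied for energies on spheres in [2]. Fiedler's inequality [6] handles the unequal lengths of the $w_i$.

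Let $M=M_{n-2}$ be formed from $w_3,\dots,w_n$. Put
$$d_i=(\lambda+t\|w_i\|^2)^{-1/2},\qquad b_i=\lambda+w_i^\top Mw_i,$$
$$J=1-\lambda H_{11},\qquad J'=1-\lambda/b_1,\qquad Z=w_1^\top M^2w_1/b_1.$$
The variables $J$, $J'$ and $Z$ lie in $[0,1]$.

**Lemma 10 (Two-Sample Inequality).** *For $n\ge2$,*
$$u_n\ge\mathbb Ed_1^2-(1-t)\mathbb E[d_1^2J]+t(n-1)\frac{(\mathbb E[d_1J'])^2}{\mathbb E\operatorname{tr}M}+Q,$$
*where*
$$Q=\frac{3t(n-1)(\mathbb E[d_1J'Z])^2}{\mathbb E[\operatorname{tr}M\operatorname{tr}M^2+2\operatorname{tr}M^3]}.$$

*Proof.* Let $A=H^{-1}$ and $F=A^{1/2}\operatorname{diag}(d_i)A^{-1/2}$. Fiedler's inequality reads
$$\sum_{i,j}d_id_jA_{ij}H_{ij}=\operatorname{tr}F^\top F\ge\operatorname{tr}F^2=\sum_id_i^2.$$
Take expectations and substitute $tA_{11}=d_1^{-2}-(1-t)\lambda$. By exchangeability,
$$u_n-\mathbb Ed_1^2+(1-t)\mathbb E[d_1^2J]\ge t(n-1)\,\mathbb E\big[-d_1d_2\langle w_1,w_2\rangle H_{12}\big].\tag{12}$$

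The leading $2\times2$ block of $H$ is the inverse of $\lambda I+(w_i^\top Mw_j)_{i,j\le2}$. Hence
$$-H_{12}=\frac{w_1^\top Mw_2}{b_1b_2-(w_1^\top Mw_2)^2}.$$
Expanding the geometric series gives
$$-d_1d_2\langle w_1,w_2\rangle H_{12}=\sum_{k\ge1}\langle X_{k,1},X_{k,2}\rangle,\qquad X_{k,i}=d_ib_i^{-k}\,w_i\otimes(M^{1/2}w_i)^{\otimes(2k-1)}.$$
The terms share a sign, and their sum is at most $1/(t\lambda)$ in absolute value. We may therefore integrate term by term. The $k$th term has expectation $\mathbb E\|\mathbb E[X_{k,1}\mid M]\|^2\ge0$. We discard the terms with $k\ge3$.

Let $Y_k=\mathbb E_z[z\otimes(M^{1/2}z)^{\otimes(2k-1)}]$ for a standard Gaussian $z\in\mathbb R^p$. By Cauchy–Schwarz, the $k$th expectation is at least $(\mathbb E\langle X_{k,1},Y_k\rangle)^2/\mathbb E\|Y_k\|^2$. The Gaussian moment formulas give
$$\langle X_{1,1},Y_1\rangle=d_1J',\qquad\|Y_1\|^2=\operatorname{tr}M,$$
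$$\langle X_{2,1},Y_2\rangle=3d_1J'Z,\qquad\|Y_2\|^2=3(\operatorname{tr}M\operatorname{tr}M^2+2\operatorname{tr}M^3).$$
Substituting into (12) proves the lemma. ∎

**Proposition 11 (Second Order).** *Let $\vartheta(\lambda)=\dot m\,(1+t_2/t-2t)$. For every feature distribution,*
$$\delta\ge\vartheta(\lambda)/p-O(\varepsilon^3).$$
*In the spherical case, $\delta=\vartheta(\lambda)/p+O(\varepsilon^3)$.*

*Proof.* We may assume $\delta\le C_0/n$ for a large constant $C_0$. Otherwise the lower bound is immediate, and in the spherical case this assumption holds by Lemma 8. Thus Lemma 9 applies.

**Lower bound.** Since $\mathbb E\|w_1\|^2\le1$, Jensen's inequality gives $\mathbb Ed_1\ge(\lambda+t)^{-1/2}=\sqrt m$. Hence
$$\mathbb Ed_1^2\ge m+\mathbb E(d_1-\sqrt m)^2.$$
In Lemma 10, bound the third term by $x^2/y\ge2\alpha x-\alpha^2y$ with $\alpha=m^{3/2}/p$. Note that $t(n-1)\alpha=(1-t)\sqrt m$. Completing the square in $d_1$ and using $J\le1$, we get
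$$\delta\ge t\,\mathbb E(d_1-\sqrt m)^2+(1-t)\Big\{m\,\mathbb EJ-\frac{m^2}p\mathbb E\operatorname{tr}M+2\sqrt m\,\mathbb E[d_1(J'-J)]\Big\}+Q.$$
Insert $\mathbb EJ=tm-\lambda\delta$ and (11). By (7), $1+(1-t)\lambda m(1+\gamma m)=t/t_2$. Therefore
$$\frac t{t_2}\delta\ge t\,\mathbb E(d_1-\sqrt m)^2+(1-t)\Big\{\frac{m^3(t-2t_2)}p+2\sqrt m\,\mathbb E[d_1(J'-J)]\Big\}+Q-O(\varepsilon^3).\tag{13}$$

Block inversion gives $J'-J=\lambda H_{12}^2/H_{22}\ge0$. Since $Q\ge0$ and $\delta=O(1/n)$, inequality (13) forces
$$\mathbb E(d_1-\sqrt m)^2=O(\varepsilon^2).\tag{14}$$

We now estimate the two remaining terms of (13). Use $1/H_{22}\ge1/m-|H_{22}-m|/m^2$, exchangeability, and the boundedness of $d_1$ and $V$. By (9) and (14),
$$(n-1)\,\mathbb E\frac{d_1H_{12}^2}{H_{22}}\ge\frac{\mathbb E[d_1V]}m-O\big(\mathbb E[V|H_{11}-m|]\big)=\sqrt m\,\gamma\dot m+O(\varepsilon).$$
It follows that
$$2\sqrt m\,\mathbb E[d_1(J'-J)]\ge2\lambda m\cdot m^3t_2/p-O(\varepsilon^3).$$

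By the Sherman–Morrison formula, $Z$ is the decrease in $\operatorname{tr}M$ when $w_1$ is added. Thus (11) gives $\mathbb EZ=mt_2+O(\varepsilon)$. Also, $1/b_1$ is a diagonal resolvent entry for $n-1$ samples, so (9) gives $\mathbb E|J'-tm|=O(\varepsilon)$. Together with (10) and (14), this yields
$$Q=\frac{3t(n-1)(\sqrt m\cdot tm\cdot mt_2)^2}{p^2\,t\,t_2}+O(\varepsilon^3)=\frac{3(1-t)\,tm\cdot m^3t_2}p+O(\varepsilon^3).$$

Substitute both estimates into (13) and use (7):
$$\begin{aligned}\frac t{t_2}\delta&\ge\frac{(1-t)m^3}p\big(t-2t_2+2\lambda m\,t_2+3tm\,t_2\big)-O(\varepsilon^3)\\
&=\frac{(1-t)m^3}p\,(t+tm\,t_2)-O(\varepsilon^3)\\
&=\frac{m^3}p\,(t+t_2-2t^2)-O(\varepsilon^3).\end{aligned}$$
Since $\dot m=m^3t_2$, this is the claimed lower bound.

**Spherical case.** Form $M_{n-1}$ from $w_2,\dots,w_n$, and let
$$b=1/H_{11}=\lambda+w_1^\top M_{n-1}w_1\in[\lambda,\lambda+1].$$
By (11), $\mathbb Eb=1/m+\gamma\lambda\delta+m(t_2-t)/p+O(\varepsilon^3)$. The fourth moments of the sphere give
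$$\operatorname{Var}(b\mid M_{n-1})=\frac2{p+2}\Big[\frac{\operatorname{tr}M_{n-1}^2}p-\Big(\frac{\operatorname{tr}M_{n-1}}p\Big)^2\Big].$$

The gradient of $\operatorname{tr}M_{n-1}$ in each $w_i$ has norm at most $2/\lambda$. The Poincaré inequality on a product of unit spheres, $\operatorname{Var}F\le\mathbb E\|\nabla F\|^2/(p-1)$, then shows that $\operatorname{Var}(\operatorname{tr}M_{n-1})=O(1)$. With (10) we obtain
$$\operatorname{Var}b=2(t_2-t^2)/p+O(\varepsilon^3).$$

Given $M_{n-1}$, the variable $b$ is a $2$-Lipschitz function of $w_1$. By Lévy's inequality it is conditionally sub-Gaussian at scale $p^{-1/2}$. Its conditional mean is bounded and has variance $O(p^{-2})$, so $\mathbb E|b-\mathbb Eb|^3=O(\varepsilon^3)$. Expanding $1/b$ around $\mathbb Eb$ gives
$$\delta=-\gamma\lambda m^2\delta+\frac{m^3(t-t_2)+2m^3(t_2-t^2)}p+O(\varepsilon^3).$$
This rearranges to $\delta=\vartheta(\lambda)/p+O(\varepsilon^3)$. ∎

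*Proof of Theorem 6(ii).* Let $\lambda_0$ be the maximizer in (8) for $\gamma=(n-1)/p$. By Appendix B it depends smoothly on $(\gamma,\tau)$, so $\partial_\gamma\Psi(\gamma,\tau)=\dot m(\lambda_0,\gamma)$. Replacing $n/p$ by $\gamma$ changes $\kappa$ by $O(1/n)$. Hence
$$\Psi\Big(\frac{n+\kappa}p,\tau\Big)=\Psi(\gamma,\tau)+\frac{\vartheta(\lambda_0)}p+O(n^{-2}).$$
Lemma 7 and Proposition 11, applied at $\lambda_0$, give the lower bound.

For the upper bound, take spherical features and the labels of Lemma 7. The function
$$-\lambda^2m'=\int\frac{\lambda^2}{(x+\lambda)^2}\,d\mathsf{MP}_\gamma(x)$$
has positive derivative and equals $\tau$ at $\lambda_0$. By (9) and the intermediate value theorem, some $\lambda_n=\lambda_0+O(\varepsilon)$ satisfies $-\lambda_n^2u_n'(\lambda_n)=\tau$. Lemma 7 is attained at $\lambda_n$. Finally, Proposition 11 and (8) give
$$u_n(\lambda_n)-\frac\tau{\lambda_n}\le\Psi(\gamma,\tau)+\frac{\vartheta(\lambda_n)}p+O(\varepsilon^3)=\Psi(\gamma,\tau)+\frac{\vartheta(\lambda_0)}p+O(\varepsilon^3).\qquad∎$$

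## 4 Conclusion

The trade-off between model size, training loss and test loss requires neither a quadratic or convex loss nor any regularity of the features. It holds for the usual classification losses under the noise conditions of Section 2, and it fails for the zero-one loss. For the square loss, we identified the best universal bound through its term of order $1/n$.

We do not claim that the constants in Theorem 1 are optimal, and the sharp constant for the logistic loss remains open. We also have not proved that spherical features are exactly optimal at finite $n$ for $0<\tau<1$.

## A Deferred Proofs for Section 2

*Proof of Lemma 3.* Let $\mathcal F$ be the class of convex, coordinatewise nondecreasing functions $F:\mathbb R^k\to\mathbb R$ with $F(b+s\mathbf 1)=F(b)+s$. It contains the maximum, and the subgradients of its members are probability vectors.

Fix $F\in\mathcal F$ and a bounded random vector $V\ge0$. Let $\alpha$ be a subgradient of $F$ at $b+V$, and put $Y=F(b+V)-F(b)$. Then $0\le Y\le\langle\alpha,V\rangle$. The function $\chi(u)=e^u-1-u$ is convex and increasing on $[0,\infty)$. With exponentials taken coordinatewise,
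$$F(b+e^V-\mathbf 1)-F(b)\ge Y+\sum_j\alpha_j\chi(V_j)\ge Y+\chi(Y)=e^Y-1.$$
Since $\log\mathbb Ee^Y\le\mathbb Ee^Y-1$, we obtain
$$\log\mathbb Ee^{F(b+V)}\le\mathbb EF(b+e^V-\mathbf 1).$$
As a function of $b$, the right side again belongs to $\mathcal F$. Apply the inequality successively to $V_n,\dots,V_1$, conditioning each time on the earlier vectors. ∎

*Proof of Lemma 4.* We replace one sign at a time and absorb the other terms into $b$. It therefore suffices to take $n=1$. Using $\|v\|=\sqrt{\pi/2}\,\mathbb E|\langle z,v\rangle|$,
$$\begin{aligned}\mathbb E\max_g[b(g)+\epsilon\psi(g)]&=\tfrac12\max_{g,g'}\big[b(g)+b(g')+\psi(g)-\psi(g')\big]\\
&\le\tfrac12\,\mathbb E\max_{g,g'}\Big[b(g)+b(g')+\sqrt{\pi/2}\,|\langle z,v(g)-v(g')\rangle|\Big].\end{aligned}$$
The absolute value can be removed by exchanging $g$ and $g'$. The maximum then splits into two terms with the same distribution. ∎

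*Verification of the examples.* A nonnegative $k$-Lipschitz loss satisfies the pointwise inequality in Assumption 2 with any $\Lambda\ge\max(k,\ell(f_\star(x),y))$. Take $k=\sqrt2$ for softmax and $k=1$ for the other Lipschitz losses. In the binary case, $\min(\eta,1-\eta)\ge\sigma^2$ and $\sigma^2\le1/4$. This gives the first five values of $\Lambda$. For the square loss, $a=1$ is immediate, and $2\xi t-t^2\le\min(2|\xi||t|,\xi^2)$.

It remains to bound the left side $e(t)$ of Assumption 1. The sigmoid $S$ satisfies $S'(f_\star+t)\ge e^{-|t|}S'(f_\star)\ge\sigma^2e^{-|t|}$ when $S(f_\star)=\eta$.

- **Logistic loss.** Integrating twice gives $e(t)\ge\sigma^2(e^{-|t|}-1+|t|)\ge\sigma^2\operatorname{cl}(t)^2/e$.
- **Square loss after a sigmoid.** Here $e(t)=(S(f_\star+t)-\eta)^2\ge\sigma^4(1-e^{-|t|})^2\ge\sigma^4\operatorname{cl}(t)^2/3$.
- **Hinge loss.** We have $f_\star=\operatorname{sign}(2\eta-1)$. The function $e$ is convex, and its one-sided slopes at $0$ have absolute values $|2\eta-1|$ and $\min(\eta,1-\eta)$.
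- **Softmax.** Project the logits onto the subspace where they sum to zero, which changes neither the loss nor linearity. For $\|t\|\le1$, all class probabilities on the segment from $f_\star$ to $f_\star+t$ are at least $be^{-\sqrt2}$. The second derivative along this segment is the variance of the coordinates of $t$ under these probabilities, so it is at least $be^{-\sqrt2}\|t\|^2$. Thus $e(t)\ge b\|t\|^2/9$. Convexity handles $\|t\|>1$.
- **Absolute loss.** The function $e$ is convex and minimized at $0$, and $e''\ge2b$ on $[-1,1]$.

## B Marchenko–Pastur Computations

The defining equation of $m$ reads $1/m=\lambda+t$. It gives $1-\lambda m=tm$ and $1-t=\gamma tm$. Therefore
$$t^2=t\,t_2(1+\gamma\lambda m^2)=t\,t_2+(1-tm)(1-t)t_2,$$
which is the third identity in (7).

Differentiating the defining equation in $\gamma$ gives $(1+\gamma\lambda m^2)\dot m=tm^3$. Hence $\dot m=m^3t_2$ and $\gamma\lambda\dot m=m(t-t_2)$.

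Differentiating $t=1-\gamma t/(\lambda+t)$ in $\lambda$ gives $t'=\gamma m^2(t-\lambda t')$. Hence $t'=\gamma m^2t_2$ and $t_2=t-\lambda t'$. The last two identities in (7) follow from $-m'=m^2(1+t')$ and $t'=\gamma m+\gamma\lambda m'$.

To prove (8), write $v=1-\gamma+\gamma\tau$ and substitute $1-\lambda m=(1-\tau)/(1+z)$. As $\lambda$ ranges over $(0,\infty)$, the variable $z$ ranges over $(\max(-\tau,-v),\infty)$. We have
$$t=\frac{v+z}{1+z},\qquad\lambda=\frac{(z+\tau)(z+v)}{(1-\tau)(1+z)},\qquad m-\frac\tau\lambda=\frac{(1-\tau)^2z}{(z+\tau)(z+v)}.$$
If $v<0$, the supremum is infinite. If $v,\tau>0$, it is attained at $z=\sqrt{v\tau}$ and equals $\Psi(\gamma,\tau)$. At this point $-\lambda^2m'=\tau$, so $t_2=v$ by (7). The remaining cases follow by letting $z\downarrow0$.

## C Deferred Proofs for Section 3

*Proof of Lemma 8.* Let $H^{(1)}$ and $M_{n-1}$ be formed without $w_1$. Block inversion gives
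$$1/H_{11}=\lambda+w_1^\top M_{n-1}w_1,\qquad H^{(1)}_{jj}=H_{jj}-H_{1j}^2/H_{11}.\tag{15}$$
The second identity shows that $u_{n-1}\le u_n$. For a sample of size $k$, comparing the spectra of $WW^\top$ and $W^\top W$ gives
$$\operatorname{tr}M_k^j=p-k+\lambda^j\operatorname{tr}H^j.\tag{16}$$
Since $\mathbb Ew_1w_1^\top\preceq I/p$, we obtain, with $\gamma=(n-1)/p$,
$$1/u_n\le\mathbb E[1/H_{11}]\le\lambda+1-\gamma+\gamma\lambda u_n.\tag{17}$$
This implies $u_n\ge m(\lambda,\gamma)$.

For the upper bound, first let $w_i\sim\mathcal N(0,I/p)$. Gaussian integration by parts in $\sum_{i,j}W_{ij}(HW)_{ij}=n-\lambda\operatorname{tr}H$ gives
$$p\,\mathbb E[n-\lambda\operatorname{tr}H]=\mathbb E\big[(p-n-1)\operatorname{tr}H+\lambda(\operatorname{tr}H)^2+\lambda\operatorname{tr}H^2\big].$$
Since $\mathbb E(\operatorname{tr}H)^2\ge n^2u_n^2$ and $\mathbb E\operatorname{tr}H^2\ge nu_n^2$, we get
$$p(1-\lambda u_n)\ge(p-n-1)u_n+\lambda(n+1)u_n^2.$$
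This says that $u_n\le m(\lambda,\frac{n+1}p)$.

By (16), $\operatorname{tr}H$ is a convex function of $W^\top W$. Condition on the directions of the Gaussian vectors. Jensen's inequality shows that replacing their squared lengths by their mean $1$ cannot increase $u_n$. ∎

*Proof of Lemma 9.* Lemma 8 gives $m(\lambda,\frac{k-1}p)\le u_k\le u_n$, so $u_k=m+O(1/n)$. Inequality (17) at sample size $k$ then gives $\mathbb E[1/H_{11}]\le1/m+O(1/n)$. Since $H_{11}\le1/\lambda$,
$$\lambda\,\mathbb E(H_{11}-m)^2\le\mathbb E\big[H_{11}-2m+m^2/H_{11}\big]=O(1/n).$$

The function $u_k(\cdot)-m(\cdot,\gamma)$ is at least $-O(1/n)$ on $[\lambda/2,2\lambda]$ and has bounded second derivative there. At $\lambda$ it is $O(1/n)$. Taylor's formula at $\lambda\pm\varepsilon$ therefore gives $u_k'=m'+O(\varepsilon)$. As $\mathbb EV=-u_k'-\mathbb EH_{11}^2$, the last claim of (9) follows from (7). Then (10) follows from (7), (9) and (16).

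Finally, $V/H_{11}\le1/\lambda$, so (9) gives $m\,\mathbb E[V/H_{11}]=\mathbb EV+O(\varepsilon)$. By (15),
$$u_k-u_{k-1}=\frac{\mathbb E[V/H_{11}]}{k-1}=\frac{\dot m}p+O(\varepsilon^3).$$
Thus $u_{n-j}=m+\delta-j\dot m/p+O(\varepsilon^3)$ for $j=1,2$. Substitute this into
$$\tfrac1p\mathbb E\operatorname{tr}M_k=1-\tfrac kp(1-\lambda u_k)$$
and use $\gamma\lambda\dot m=m(t-t_2)$ to obtain (11). ∎
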